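# How Far Low-rank Rényi's Entropy Is from Subadditive

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank matrix-based Rényi's entropy keeps the $k$ largest eigenvalues of a normalized $n\times n$ kernel matrix and averages the others. It was introduced with a subadditivity axiom, which would make the associated mutual information nonnegative. We show that, for fixed $k$, the axiom holds for all $n$ if and only if $k=1$ and the order $\alpha$ is at most one. For fixed $\alpha$ and $2\le k<n$, we determine the most negative value of the mutual information. The additive error is $O_\alpha(1)$ for $\alpha<1$, $O(\log\log n)$ for $\alpha=1$, and $o(1)$ for $\alpha>1$. For $\alpha<1$ we also find, up to constants depending on $\alpha$, the largest joint entropy compatible with any given bounds on the two marginal entropies. The main tool is a sharp inequality for correlation matrices: $(\operatorname{tr}(K_1\circ K_2)^\alpha)^{1+\alpha}\le \operatorname{tr}K_1^\alpha\operatorname{tr}K_2^\alpha$ for $0<\alpha<1$. At order one, subadditivity for all $n$ is restored exactly when the joint entropy is given rank at least $k^2$.

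## 1 Introduction

Matrix-based Rényi's entropy (Sanchez Giraldo, Rao and Principe 2015) is computed from the eigenvalues of a kernel matrix, and joint entropy from a Hadamard product of such matrices. Dong et al. (2023) proposed a version $S^k_\alpha$ that needs only $k$ eigenvalues. Their Proposition 1(g) asserts that

$$S^k_\alpha(A,B)\le S^k_\alpha(A)+S^k_\alpha(B).\tag{g}$$

This would make $I^k_\alpha(A;B)=S^k_\alpha(A)+S^k_\alpha(B)-S^k_\alpha(A,B)$ nonnegative. That mutual information is their objective in feature selection and in the information bottleneck.

It is classical that Rényi's entropy is not subadditive for $\alpha\neq1$. Truncation adds a second failure, which occurs even at order one and for independent variables. Take eight samples of two bits, each pair of values occurring twice, and let $k=2$. Each marginal entropy is $1$. The joint spectrum $(\frac14,\frac14,\frac14,\frac14,0,0,0,0)$ is replaced by $(\frac14,\frac14,\frac1{12},\dots,\frac1{12})$. Hence $I^2_\alpha<0$ at every order, and $I^2_1=-\frac12\log_23$. The argument given for (g) checks only the extreme cases $A=\frac1n\mathbf 1\mathbf 1^\top$ and $A=\frac1nI$.

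We ask what the strongest true version of (g) is. Write $D_\alpha(n,k)=-\min_{A,B}I^k_\alpha(A;B)$, a number between $0$ and $\log n$. Our contributions are as follows.

- We classify the orders and ranks for which subadditivity holds at every sample size, allowing a different rank in each of the three terms (Theorem 1).
- We prove a sharp trace inequality for Hadamard products (Theorem 2). It leads to the best possible replacement for (g) at orders below one, up to additive constants, for all values of the marginal entropies (Theorem 3).
- We determine $D_\alpha(n,k)$ for fixed $\alpha$ and all $2\le k<n$, as in the table below (Theorems 3–5).

| Order | $D_\alpha(n,k)$ | Additive error |
|---|---|---|
| $0<\alpha<1$ | $\min\big\{\log\frac n{\sqrt k},\ \max\{\frac1{1-\alpha}\log\frac nk,\ \frac\alpha{1+\alpha}\log n\}\big\}$ | $O_\alpha(1)$ |
| $\alpha=1$ | $(1-\frac1k)\log\frac nk$ | $\log\log n+4$ |
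| $\alpha>1$ | $\log n-\frac{2\alpha}{\alpha-1}$ | $o(1)$ as $n\to\infty$ |

Our upper bounds hold for all normalized kernel matrices. Our examples are all infinitely divisible, as the original definition requires.

## 2 Related Work

### 2.1 Low-rank Rényi's Entropy

Logarithms are to base 2. A *normalized kernel matrix* is a real positive semidefinite (PSD) $n\times n$ matrix with diagonal entries $1/n$. Its eigenvalues form a probability vector $\lambda(A)$, listed in nonincreasing order. For a probability vector $\lambda$, let $\lambda^{(k)}$ be obtained by replacing its last $n-k$ entries by their mean. For $k\ge n-1$ we set $\lambda^{(k)}=\lambda$.

**Definition 1** (Dong et al. 2023). For $\alpha>0$,

$$S^k_\alpha(A)=\frac1{1-\alpha}\log\sum_i\big(\lambda(A)^{(k)}_i\big)^\alpha,\qquad S^k_\alpha(A,B)=S^k_\alpha(nA\circ B).$$

At $\alpha=1$ we take the limit, which is the Shannon entropy of $\lambda(A)^{(k)}$. The untruncated entropy is $S_\alpha=S^{n-1}_\alpha$.

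Averaging entries strictly increases the entropy unless it leaves the vector unchanged. So $S^k_\alpha$ is nonincreasing in $k$, and $S_\alpha\le S^k_\alpha\le\log n$. If $\operatorname{rank}A\le k$, then $S^k_\alpha(A)=S_\alpha(A)$.

Labels $x_1,\dots,x_n$ define the *partition kernel* $A_{ss'}=\frac1n\mathbb 1[x_s=x_{s'}]$. It is infinitely divisible, and its nonzero eigenvalues are the label frequencies. By a *grid* we mean samples placed in the cells of a table, with $A$ and $B$ the partition kernels of the row and column labels.

### 2.2 Subadditivity of Rényi's Entropy

The untruncated $S_1$ is subadditive because von Neumann entropy is; see Bach (2023) for the kernel setting. Failure at other orders is classical (Aczél and Daróczy 1975). Linden, Mosonyi and Winter (2013) showed that, for $\alpha\ne0,1$ and unbounded alphabets, nonnegativity and monotonicity are the only homogeneous inequalities between classical Rényi entropies. Several of our examples adapt the standard device, used there, of combining a heavy atom with a light uniform block.

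Known substitutes include $S_\alpha(A,B)\le S_\alpha(A)+\log\operatorname{rank}B$ (van Dam and Hayden 2002) and Audenaert's (2007) subadditivity of Tsallis entropy for $\alpha>1$. Luo and Yang (2026) bound individual eigenvalues of Hadamard products from below. These results do not treat truncation.

The closest result to Theorem 2 that we know is the discrete adjoint Loomis–Whitney inequality (Bennett and Tao 2024). It bounds the joint entropy of order $2\alpha/(1+\alpha)$ by the sum of the marginal entropies of order $\alpha<1$. For two partition kernels it implies Theorem 2, because every nonzero eigenvalue of the joint matrix is then at least $1/n$. That step fails for general kernels.

## 3 The Ranks and Orders That Allow Subadditivity

A joint spectrum can have more large eigenvalues than either marginal spectrum, so we let the ranks differ.

**Definition 2.** The *subadditivity defect* is

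$$D_\alpha(n;k,l,r)=\max_{A,B}\big[S^r_\alpha(A,B)-S^k_\alpha(A)-S^l_\alpha(B)\big],$$

where $A,B$ range over normalized $n\times n$ kernel matrices.

Thus $D_\alpha(n,k)=D_\alpha(n;k,k,k)$. Taking $A=B=\frac1n\mathbf1\mathbf1^\top$ shows that the defect is nonnegative.

**Theorem 1.** Let $k,l,r$ be positive integers.

(a) If $r\ge kl$, then $D_1(n;k,l,r)=0$, and $D_\alpha(n;k,l,r)\le\log\min(k,l)$ for $0<\alpha<1$. The latter bound is attained up to $O_\alpha(1)$ when $n\ge\min(k,l)^{1+1/\alpha}$.

(b) We have $D_\alpha(n;k,l,r)=0$ for every $n$ if and only if $r\ge kl$ and either $\alpha=1$, or $\alpha<1$ and $\min(k,l)=1$. In every other case the defect is positive for infinitely many $n$.

**Remark 1.** Axiom (f) of Dong et al. says that the joint entropy is at least each marginal entropy. With unequal ranks it forces $r\le\min(k,l)$. Indeed, if $r>k$, take $B=\frac1n\mathbf1\mathbf1^\top$ and let $A$ have $k+1$ equally frequent labels, with $n>k+1$. Then $S^r_\alpha(A,B)=\log(k+1)<S^k_\alpha(A)$. So no fixed ranks other than $k=l=r=1$ satisfy both axioms for all $n$.

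## 4 The Best Possible Replacement

### 4.1 Orders below One

In this subsection $0<\alpha<1$. Powers of matrices are spectral powers.

**Theorem 2.** Let $K_1,\dots,K_L$ be PSD matrices whose Hadamard product $K=K_1\circ\dots\circ K_L$ has diagonal entries at most $1$. Then

$$\big(\operatorname{tr}K^\alpha\big)^{1+(L-1)\alpha}\le\prod_{j=1}^L\operatorname{tr}K_j^\alpha.$$

Equality holds when the $K_j$ are the $0/1$ partition matrices of the coordinates of an $m_1\times\dots\times m_L$ grid with one sample per cell.

**Remark 2.** Since $K$ is a principal submatrix of $K_1\otimes\dots\otimes K_L$, the inequality with exponent $1$ is immediate. The content is the larger exponent, which the equality cases show to be optimal. Substituting $\operatorname{tr}(nA)^\alpha=n^\alpha2^{(1-\alpha)S_\alpha(A)}$ gives, for $L=2$,

$$S_\alpha(A,B)\le\frac{S_\alpha(A)+S_\alpha(B)+\alpha\log n}{1+\alpha}.\tag{1}$$

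Truncation introduces two further regimes. For $\sigma\ge0$ define

$$F_1=\frac{\sigma+\alpha\log n}{1+\alpha},\qquad F_2=\log n+\frac{\sigma-\log k}2,\qquad F_3=\sigma+\frac1{1-\alpha}\log\frac nk,$$

$$\Phi(\sigma)=\min\{\log n,\ F_2,\ \max(F_1,F_3)\}.$$

**Theorem 3.** Let $0<\alpha<1$ and $2\le k<n$.

(a) All normalized kernel matrices satisfy

$$S^k_\alpha(A,B)\le\Phi\big(S^k_\alpha(A)+S^k_\alpha(B)\big)+\frac{\log3}{1-\alpha}.$$

(b) There is a constant $c_\alpha$, depending only on $\alpha$, such that for all $x,y\ge0$ some infinitely divisible $A,B$ satisfy

$$S^k_\alpha(A)\le x+c_\alpha,\qquad S^k_\alpha(B)\le y+c_\alpha,\qquad S^k_\alpha(A,B)\ge\Phi(x+y)-c_\alpha.$$

Consequently $D_\alpha(n,k)=\Phi(0)+O_\alpha(1)$.

**Remark 3.** For $k\approx n^\kappa$ with $0<\kappa<1$, the ratio $D_\alpha(n,k)/\log n$ tends to

$$1-\frac\kappa2\quad\text{if }\kappa\le\frac{2\alpha}{1+\alpha},\qquad \frac\alpha{1+\alpha}\quad\text{if }\kappa\ge\frac{1+\alpha^2}{1+\alpha},\qquad \frac{1-\kappa}{1-\alpha}\quad\text{in between.}$$

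So truncation makes the worst case strictly worse, at leading order, until $\kappa$ reaches $\frac{1+\alpha^2}{1+\alpha}$.

**Remark 4.** Discrete data cannot attain the branch $F_3$. Let $\sigma=S^k_\alpha(A)+S^k_\alpha(B)$. The condition $F_3<F_2$ rearranges to $n^\alpha2^{(1-\alpha)F_1}<k$. For a grid, the number of occupied cells is at most $\operatorname{tr}(n^2A\circ B)^\alpha$, which by (1) is at most $n^\alpha2^{(1-\alpha)F_1}$. So nothing is truncated, and $S^k_\alpha(A,B)\le F_1$. In the range $F_1<F_3<F_2$, the examples of Theorem 3(b) reach $F_3-O_\alpha(1)$ by using Gaussian kernels.

### 4.2 Order One

**Theorem 4.** Let $r<\min(kl,n)$. Then

$$D_1(n;k,l,r)\le\max_{r<N\le\min(kl,n)}\Big(1-\frac rN\Big)\log\frac{n-r}{N-r},$$

where $N$ is an integer. For fixed $k,l,r$ and every sufficiently large multiple $n$ of $kl$, equality holds and the maximum is at $N=kl$. Moreover, for all $2\le k<n$,

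$$-\log\log n-4\le D_1(n,k)-\Big(1-\frac1k\Big)\log\frac nk\le1.$$

**Remark 5.** The bound is also accurate at small sizes. Dong et al. use $n=100$ and $k=10$ in their information bottleneck experiment, at an order close to one. For these $n$ and $k$ the bound gives $D_1\le1.59$. A $10\times2$ grid with five samples per cell gives $D_1\ge\log3>1.58$.

### 4.3 Orders above One

**Theorem 5.** Fix $\alpha>1$. As $n\to\infty$, uniformly in $k,l,r$,

$$D_\alpha(n;k,l,r)=\log n-\frac{2\alpha}{\alpha-1}+o(1).$$

**Remark 6.** Above order one, the choice of ranks does not affect the worst case asymptotically. The extremal example is the classical one. The theorem adds that no kernel and no truncation makes the defect larger, even by a constant.

### 4.4 Extending to Several Variables

For $L$ variables, the joint entropy is the entropy of $n^{L-1}A_1\circ\dots\circ A_L$ (Yu et al. 2020; Dong et al. 2023).

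**Corollary 1.**

(a) The inequality $S^r_1(A_1,\dots,A_L)\le\sum_jS^{k_j}_1(A_j)$ holds for all $n$ and all normalized kernel matrices if and only if $r\ge k_1\cdots k_L$.

(b) For $0<\alpha<1$,

$$\max\Big[S_\alpha(A_1,\dots,A_L)-\sum_jS_\alpha(A_j)\Big]=\frac{(L-1)\alpha}{1+(L-1)\alpha}\log n-O_{\alpha,L}(1).$$

## 5 Conclusion

For fixed $k\ge2$, low-rank mutual information can be as negative as a constant multiple of $-\log n$ at every order. At order one, giving the joint entropy the product of the marginal ranks restores nonnegativity, at the price of axiom (f). Below order one, Theorem 3 gives the strongest available substitute up to additive constants. These are worst-case statements. The error terms in Theorems 3 and 5 are not uniform as $\alpha\to1$, so Theorem 4 is the better guide near order one at moderate $n$.

## 6 Proof of Main Results

### 6.1 Preliminaries

We use three standard facts (Bhatia 1997).

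- **Schur's theorem.** The diagonal of a symmetric matrix in any orthonormal basis is majorized by its eigenvalues.
- **Cauchy interlacing.** If $G'$ is a compression of a symmetric matrix $G$ to a subspace of codimension $m$, then $\lambda_{i+m}(G)\le\lambda_i(G')\le\lambda_i(G)$.
- **Rotfel'd's inequality.** For PSD $G_i$ and $0<\alpha<1$, $\operatorname{tr}(\sum_iG_i)^\alpha\le\sum_i\operatorname{tr}G_i^\alpha$.

Write $C=nA\circ B$, $\theta=(1-\alpha)/\alpha$ and $t_m(G)=\sum_{i>m}\lambda_i(G)$. For $\alpha\ne1$ and $k<n$,

$$2^{(1-\alpha)S^k_\alpha(A)}=\sum_{i\le k}\lambda_i(A)^\alpha+(n-k)^{1-\alpha}t_k(A)^\alpha.\tag{2}$$

Choose unit vectors $\mathbf a_s,\mathbf b_s\in\mathbb R^n$ whose Gram matrices are $nA$ and $nB$. The matrices

$$\rho_A=\frac1n\sum_s\mathbf a_s\mathbf a_s^\top,\qquad\rho_B=\frac1n\sum_s\mathbf b_s\mathbf b_s^\top,\qquad\rho_C=\frac1n\sum_s\mathbf a_s\mathbf a_s^\top\otimes\mathbf b_s\mathbf b_s^\top$$

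have the same nonzero eigenvalues as $A$, $B$ and $C$. Let $(p_{ij})$ be the diagonal of $\rho_C$ in the product of the ordered eigenbases of $\rho_A$ and $\rho_B$. Its row sums are $\lambda_i(A)$ and its column sums are $\lambda_j(B)$.

**Lemma 1.** For positive integers $k,l,m$:

(a) $t_{kl}(C)\le t_k(A)+t_l(B)$.

(b) (Stechkin's bound.) If $G$ is PSD and $0<\alpha<1$, then $t_m(G)^\alpha\le m^{\alpha-1}\operatorname{tr}G^\alpha$. In particular, $t_m(A)\le(2^{S_\alpha(A)}/m)^\theta$.

*Proof.* By Schur's theorem, $1-t_{kl}(C)\ge\sum_{i\le k,j\le l}p_{ij}\ge1-t_k(A)-t_l(B)$. For (b), combine $t_m\le\lambda_m^{1-\alpha}\operatorname{tr}G^\alpha$ with $\lambda_m^\alpha\le\operatorname{tr}G^\alpha/m$. ∎

### 6.2 Proof of Theorem 1

The next lemma is a truncated form of Campbell's (1965) coding inequality.

**Lemma 2.** Let $w_{ij}\ge\omega>0$ be $n^2$ weights, at most $r$ of which exceed $\omega$. Put $Z=n\omega+\sum_{i,j}(w_{ij}-\omega)$. Then

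$$S^r_1(C)\le\log Z-\sum p_{ij}\log w_{ij},$$

$$S^r_\alpha(C)\le\log Z+\frac1\theta\log\sum p_{ij}w_{ij}^{-\theta}\qquad(0<\alpha<1).$$

*Proof.* Sort the weights as $w_1\ge w_2\ge\cdots$, and let $\nu=\lambda(C)^{(r)}$. For a decreasing function $\phi$, Schur's theorem and summation by parts give

$$\sum p_{ij}\phi(w_{ij})\ge\sum_{e\le n}\lambda_e(C)\phi(w_e)=\sum_{e\le n}\nu_e\phi(w_e).$$

The equality holds because $w_e=\omega$ for $e>r$. Also $\sum_{e\le n}w_e\le Z$. For $\alpha=1$, take $\phi=-\log$ and apply Gibbs' inequality. For $\alpha<1$, take $\phi(w)=w^{-\theta}$ and apply Hölder's inequality in the form $\sum\nu_e^\alpha\le(\sum\nu_ew_e^{-\theta})^\alpha(\sum w_e)^{1-\alpha}$. ∎

*Proof of the upper bounds in (a).* It suffices to treat $r=kl$. By continuity we may assume that $A$ and $B$ are positive definite.

Let $f$ and $g$ be the probability vectors proportional to the entrywise $\alpha$-th powers of $\lambda(A)^{(k)}$ and $\lambda(B)^{(l)}$. They are nonincreasing, with $f_i=f_n$ for $i>k$ and $g_j=g_n$ for $j>l$. Set $\omega=\max(f_1g_n,f_ng_1)$.

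**Order one.** Take $w_{ij}=\max(\omega,f_ig_j)$. This exceeds $\omega$ only if $i\le k$ and $j\le l$. By symmetry assume $\omega=f_1g_n$. Then $w_{ij}-\omega\le f_i(g_j-g_n)$, so

$$Z\le nf_1g_n+1-ng_n\le1.$$

Lemma 2 now gives

$$S^{kl}_1(C)\le-\sum_i\lambda_i(A)\log f_i-\sum_j\lambda_j(B)\log g_j=S^k_1(A)+S^l_1(B).$$

**Orders below one.** Take $w_{ij}=\max\{\omega,\min(f_ig_1,f_1g_j)\}$. Again this exceeds $\omega$ only if $i\le k$ and $j\le l$. We claim that $Z\le k$.

- If $\omega=f_1g_n$, then $w_{ij}-\omega\le f_1(g_j-g_n)$. Hence $Z\le nf_1g_n+kf_1(1-ng_n)\le k$.
- If $\omega=f_ng_1$, then $w_{i1}-\omega=(f_i-f_n)g_1$, and $w_{ij}-\omega\le g_j$ for $j\ge2$. Hence $Z\le g_1+k(1-g_1)\le k$.

By symmetry, $Z\le l$ as well.

Put $X_i=f_i^{-\theta}\ge X_1$ and $Y_j=g_j^{-\theta}\ge Y_1$. Their means are

$$\bar X=\sum_i\lambda_i(A)X_i=2^{\theta S^k_\alpha(A)},\qquad\bar Y=\sum_j\lambda_j(B)Y_j=2^{\theta S^l_\alpha(B)}.$$

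We have $w_{ij}^{-\theta}\le\max(X_iY_1,X_1Y_j)\le X_iY_1+X_1Y_j-X_1Y_1$. Therefore

$$\sum p_{ij}w_{ij}^{-\theta}\le\bar X\bar Y-(\bar X-X_1)(\bar Y-Y_1)\le\bar X\bar Y,$$

and Lemma 2 gives the bound. Its sharpness is proved at the end of Section 6.4. ∎

*Proof of (b).* Sufficiency follows from (a). Three cases remain.

If $r<kl$, take a uniform $k\times l$ grid with at least two samples per cell. The marginal entropies are $\log k$ and $\log l$. Truncation changes the joint spectrum, so $S^r_\alpha(C)>\log kl$.

If $\alpha>1$, apply Theorem 5.

If $\alpha<1$ and $k,l\ge2$, take a $2\times2$ grid with frequencies

$$\frac19\begin{pmatrix}4+\varepsilon&2-\varepsilon\\2-\varepsilon&1+\varepsilon\end{pmatrix}.$$

The marginals do not depend on $\varepsilon$ and are not truncated. At $\varepsilon=0$ the untruncated entropy is additive, and the derivative of $\operatorname{tr}C^\alpha$ is $\alpha9^{-\alpha}(2^{\alpha-1}-1)^2>0$. So any small rational $\varepsilon>0$ gives a positive defect for infinitely many $n$. ∎

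### 6.3 Proof of Theorem 2

The key step is that deleting a few samples makes the trace small.

**Lemma 3.** Let $0<\alpha<1$, let $K_1,\dots,K_L$ be nonzero PSD matrices with Hadamard product $K$, and put $\Pi=\prod_j\operatorname{tr}K_j^\alpha$. For every integer $m\ge0$, one can delete $\min(m,n)$ rows of $K$ and the same columns so that the remaining matrix $K'$ satisfies

$$\operatorname{tr}(K')^\alpha\le\Pi\,(m+1)^{-(L-1)\alpha}.$$

*Proof.* Define

$$z_s=\prod_j\Big(\frac{(K_j^\alpha)_{ss}}{\operatorname{tr}K_j^\alpha}\Big)^{1/L}.$$

By the AM–GM inequality, $\sum_sz_s\le1$. Delete the $\min(m,n)$ indices with the largest $z_s$. Every remaining index has $z_s\le1/(m+1)$.

Expand each $K_j$ in its orthonormal eigenvectors. This gives $K=\sum_e\mu_e\mathbf v_e\mathbf v_e^\top$, where $e$ selects one eigenpair of each factor, $\mu_e$ is the product of the selected eigenvalues, and $\mathbf v_e$ is the entrywise product of the selected eigenvectors. Then

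$$\sum_e\mu_e^\alpha=\Pi,\qquad\sum_e\mu_e^\alpha\,\mathbf v_e(s)^2=\prod_j(K_j^\alpha)_{ss}=\Pi z_s^L.$$

Let $\mathbf v_e'$ be the restriction of $\mathbf v_e$ to the remaining indices. Rotfel'd's inequality, followed by Jensen's inequality with weights $\mu_e^\alpha/\Pi$, gives

$$\operatorname{tr}(K')^\alpha\le\sum_e\mu_e^\alpha\|\mathbf v'_e\|^{2\alpha}\le\Pi\Big(\sum_{s\text{ remaining}}z_s^L\Big)^\alpha\le\Pi\,(m+1)^{-(L-1)\alpha}.\qquad∎$$

*Proof of Theorem 2.* We may assume that the factors are nonzero. Put $M=\Pi^{1/(1+(L-1)\alpha)}$ and apply Lemma 3 with $m=\lfloor M\rfloor$. This gives $\operatorname{tr}(K')^\alpha\le M$.

Write $K$ as the Gram matrix of vectors $\mathbf c_s$ of norm at most one. Split $\sum_s\mathbf c_s\mathbf c_s^\top$ into the sum over the remaining indices and at most $m$ rank-one terms. Rotfel'd's inequality gives

$$\operatorname{tr}K^\alpha\le\operatorname{tr}(K')^\alpha+m\le2M.$$

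The tensor power trick removes the factor $2$. The matrices $K_j^{\otimes h}$ have Hadamard product $K^{\otimes h}$, whose diagonal entries are at most one. Hence $(\operatorname{tr}K^\alpha)^h\le2M^h$ for every $h$, and so $\operatorname{tr}K^\alpha\le M$.

For the grid, $K=I_n$ and $\operatorname{tr}K_j^\alpha=m_j^{1-\alpha}n^\alpha$. Both sides equal $n^{1+(L-1)\alpha}$. ∎

### 6.4 Proof of Theorem 3

Here $O(1)$ denotes a quantity bounded in terms of $\alpha$ alone. We first record two properties of $\Phi$.

If $\sigma\ge\log k$, then $F_2,F_3\ge\log n$, so $\Phi(\sigma)=\log n$.

If $\sigma\le\log k$, then $\frac{\log n-\sigma}{1+\alpha}\ge\frac{\log k-\sigma}2\ge0$. This says that $F_1\le F_2\le\log n$, so

$$\Phi(\sigma)=\max\{F_1,\min(F_2,F_3)\}.\tag{3}$$

*Proof of (a).* Let $x=S^k_\alpha(A)$, $y=S^k_\alpha(B)$ and $\sigma=x+y$. We may assume $\sigma\le\log k$. By (1) and (2),

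$$2^{(1-\alpha)S^k_\alpha(C)}\le2^{(1-\alpha)F_1}+n^{1-\alpha}t_k(C)^\alpha.$$

We bound the last term in two ways.

First, put $\gamma=\sqrt{k2^{-\sigma}}\ge1$, $m_1=\lfloor\gamma2^x\rfloor$ and $m_2=\lfloor\gamma2^y\rfloor$. Then $m_1m_2\le k$. Lemma 1 gives $t_k(C)\le t_{m_1}(A)+t_{m_2}(B)\le2(2/\gamma)^\theta$. Hence

$$n^{1-\alpha}t_k(C)^\alpha\le2(n/\gamma)^{1-\alpha}=2\cdot2^{(1-\alpha)F_2}.$$

Second, apply Lemma 3 to $nA$ and $nB$ with $m=\lfloor k/2\rfloor$. Here $K=nC$ and $\Pi\le n^{2\alpha}2^{(1-\alpha)\sigma}$. Both $m+1$ and $k-m$ are at least $k/2$. Interlacing and Lemma 1(b) give

$$t_k(K)^\alpha\le t_{k-m}(K')^\alpha\le(k/2)^{\alpha-1}\operatorname{tr}(K')^\alpha\le\frac{2\Pi}k.$$

Hence

$$n^{1-\alpha}t_k(C)^\alpha\le\frac{2n}k\,2^{(1-\alpha)\sigma}=2\cdot2^{(1-\alpha)F_3}.$$

By (3), $2^{(1-\alpha)S^k_\alpha(C)}\le3\cdot2^{(1-\alpha)\Phi(\sigma)}$. ∎

**A family of examples.** Place $d$ samples in each cell of an $m_1\times m_2$ table. Put $N=m_1m_2$ and $q=Nd/n$, and assume $q\le1$. Fix $u\in(0,1]$. A sample in cell $(i,j)$ receives the feature vectors

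$$\mathbf a=\sqrt{1-u}\,\mathbf e_0+\sqrt u\,\mathbf e_i,\qquad\mathbf b=\sqrt{1-u}\,\mathbf e_0+\sqrt u\,\mathbf e_j.$$

The other $n-Nd$ samples receive $\mathbf a=\mathbf b=\mathbf e_0$.

For $u=1$ these give partition kernels. For $u<1$ they give the Gaussian kernel $e^{-\|\xi-\xi'\|^2}$ on the points $0$ and $c\,\mathbf e_i$, where $e^{-2c^2}=1-u$. So $A$ and $B$ are infinitely divisible.

The rank of $A$ is at most $m_1+1$. The diagonal of $\rho_A$ consists of one entry at most $1$ and $m_1$ entries equal to $qu/m_1$. If $m_1<k$, Schur's theorem therefore gives

$$S^k_\alpha(A)\le\max\Big\{0,\ \log m_1+\tfrac1\theta\log(qu)\Big\}+O(1),\tag{4}$$

and likewise for $B$.

The compression of $\rho_C$ to the span of the $\mathbf e_i\otimes\mathbf e_j$ with $i,j\ge1$ is $(qu^2/N)I_N$. So $C$ has $N$ eigenvalues that are at least $qu^2/N$, and

$$S_\alpha(C)\ge\log N+\tfrac1\theta\log(qu^2).\tag{5}$$

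If $N\ge2k$, then also $t_k(C)\ge qu^2/2$ and $n-k\ge n/2$. In that case (2) gives

$$S^k_\alpha(C)\ge\log n+\tfrac1\theta\log(qu^2)-O(1).\tag{6}$$

*Proof of (b).* Suppose first that $k<20$. If $n<800$, then $\Phi=O(1)$ and $A=B=\frac1n\mathbf1\mathbf1^\top$ will do. Otherwise spread the samples as evenly as possible over a $k\times k$ grid. The marginal entropies are at most $\log k=O(1)$. Also $t_k(C)\ge(k^2-k)\lfloor n/k^2\rfloor/n\ge1/4$, so (2) gives $S^k_\alpha(C)\ge\log n-O(1)$.

Now let $k\ge20$. Since $\Phi$ is constant beyond $\log k$, we may decrease $x$ and $y$ until $\sigma=x+y\le\log k$. By symmetry assume $x\ge y$. We give two choices of parameters.

**Choice I, available when $n\ge5k$.** Put

$$\gamma=\sqrt{k2^{-\sigma}},\qquad m_1=\lceil\gamma2^x/2\rceil,\qquad m_2=\lceil4\gamma2^y\rceil.$$

We have $1\le\gamma2^y\le\sqrt k\le\gamma2^x\le k$. It follows that $m_1,m_2<k$, that $m_1\le\gamma2^x$ and $m_2\le5\gamma2^y$, and that $2k\le N\le5k$.

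- If $\gamma^{-\theta}\ge N/n$, take $u=1$ and $d=\lfloor n\gamma^{-\theta}/N\rfloor$. Then $\gamma^{-\theta}/2\le q\le\gamma^{-\theta}$. By (6), $S^k_\alpha(C)\ge\log n-\log\gamma-O(1)=F_2-O(1)$.
- Otherwise take $d=1$ and $u=\gamma^{-\theta}n/N<1$. Then $qu^2=\gamma^{-2\theta}n/N$. By (6), $S^k_\alpha(C)\ge\log n-2\log\gamma+\frac1\theta\log\frac nk-O(1)=F_3-O(1)$.

In both cases $qu\le\gamma^{-\theta}$. So (4) bounds the marginal entropies by $x+O(1)$ and $y+O(1)$, and the joint entropy is at least $\min(F_2,F_3)-O(1)$.

**Choice II.** Now define $\gamma\ge1$ by $\log\gamma=\frac\alpha{1+\alpha}(\log n-\sigma)=F_1-\sigma$. Put

$$N_0=\gamma^22^\sigma=n\gamma^{-\theta}\le n.$$

This choice is available when $N_0\le5k$. Take

$$m_1=\lceil\gamma2^x/10\rceil,\qquad m_2=\lceil\gamma2^y/10\rceil,\qquad d=u=1.$$

Then $m_1,m_2<k$, and $m_1\le\gamma2^x$ and $m_2\le\gamma2^y$. Also $N_0/100\le N\le N_0$, so $\gamma^{-\theta}/100\le q\le\gamma^{-\theta}$. By (4), the marginal entropies are at most $x+O(1)$ and $y+O(1)$. By (5),

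$$S^k_\alpha(C)\ge\log N_0-\log\gamma-O(1)=F_1-O(1).$$

These two choices cover all cases.

- If $n<5k$, then Choice II is available. It suffices because $F_3\le\sigma+O(1)\le F_1+O(1)$.
- If $n\ge5k$ and $F_1\le F_3$, then $\Phi=\min(F_2,F_3)$ and Choice I suffices.
- If $F_1>F_3$, then $\Phi=F_1$. In Choice II we have $\gamma>(n/k)^{1/(1-\alpha)}$, so $N_0<n(k/n)^{1/\alpha}\le k$ and that choice is available.

This proves (b). Since $\Phi(\sigma)\le\Phi(0)+\sigma$, part (a) gives $D_\alpha(n,k)\le\Phi(0)+O(1)$. Part (b) with $x=y=0$ gives the reverse inequality. ∎

*Sharpness in Theorem 1(a).* Let $m=\min(k,l)-1$, which we may assume is positive. Take $m_1=m_2=m$, $u=1$ and $d=\lfloor nm^{-2-\theta}\rfloor$. Here $d\ge1$ because $2+\theta=1+1/\alpha$. Then $m^{-\theta}/2\le q\le m^{-\theta}$. By (4) both marginal entropies are $O(1)$, and by (5) the joint entropy is at least $\log m-O(1)$. ∎

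### 6.5 Proof of Theorem 4

*Proof.* Let $\nu=\lambda(C)^{(kl)}$, and let $H$ denote Shannon entropy. Since $\nu^{(r)}=\lambda(C)^{(r)}$, Theorem 1(a) gives

$$S^r_1(C)-S^k_1(A)-S^l_1(B)\le H(\nu^{(r)})-H(\nu)=\mathrm{KL}(\nu\,\|\,\nu^{(r)}).$$

The right side is convex in $\nu$, because relative entropy is jointly convex and $\nu\mapsto\nu^{(r)}$ is linear.

The vector $\nu$ is nonincreasing and is constant after position $kl$. So it is a convex combination of the uniform vectors on the first $N$ coordinates, with $N\le\min(kl,n)$ or $N=n$. At such a vector the relative entropy is $0$ if $N\le r$ or $N=n$, and is $(1-\frac rN)\log\frac{n-r}{N-r}$ otherwise. This proves the first bound.

For fixed ranks and large $n$, the maximum is at $N=kl$, which has the largest coefficient of $\log n$. When $kl$ divides $n$, the uniform $k\times l$ grid attains it.

Now let $k=l=r$. With $\tau=1-k/N\le1-1/k$, each term in the maximum is

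$$\tau\log\frac{n-k}N+\tau\log\frac1\tau\le\Big(1-\frac1k\Big)\log\frac nk+1.$$

For the lower bound, put $m=\min(k,\lceil\log n\rceil)$ and $N=km$. Note that $\log m\le\log\log n+1$. If $2N>n$, the claimed lower bound on $D_1(n,k)$ is negative and there is nothing to prove.

Otherwise spread the samples as evenly as possible over a $k\times m$ grid. The marginal entropies sum to at most $\log N$. Every cell has frequency at most $1/N+1/n\le2/N$. So $t=t_k(C)\ge1-1/m-k/n$, and

$$S^k_1(C)\ge(1-t)\log\frac N2+t\log\frac n2.$$

Hence

$$D_1(n,k)\ge t\log\frac nN-1\ge\Big(1-\frac1m-\frac kn\Big)\log\frac nk-\log m-1.$$

It remains to use $\frac kn\log\frac nk\le1$ and $\frac1m\log\frac nk\le\frac1k\log\frac nk+1$. ∎

### 6.6 Proof of Theorem 5

*Proof.* Put $c=\alpha/(\alpha-1)$ and $\|A\|_\alpha=(\operatorname{tr}A^\alpha)^{1/\alpha}$. For every rank $k$,

$$-c\log\|A\|_\alpha=S_\alpha(A)\le S^k_\alpha(A)\le-c\log\lambda_1(A).$$

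**Lower bound.** Split the samples into two nearly equal halves. Let $A$ give one common label to the first half and distinct new labels to the other samples. Define $B$ in the same way with the halves exchanged. Then $C=I/n$ has entropy $\log n$, and each marginal entropy is at most $c+o(1)$.

**Upper bound.** Fix $\eta\in(0,1)$. If $\|A\|_\alpha+\|B\|_\alpha\le1+3\eta$, the AM–GM inequality shows that the marginal entropies sum to at least $2c-2c\log(1+3\eta)$. The joint entropy is at most $\log n$.

Otherwise let $m=\lceil\eta^{-c}\rceil$. Since $\sum_{i>m}\lambda_i(A)^\alpha\le m^{1-\alpha}$, we have $\|A\|_\alpha\le1-t_m(A)+\eta$, and likewise for $B$. Thus $t_m(A)+t_m(B)\le1-\eta$. Lemma 1(a) gives $\lambda_1(C)\ge\eta/m^2$, so $S^r_\alpha(C)\le c\log(m^2/\eta)$. This bound does not depend on $n$.

Hence, for $n$ large in terms of $\alpha$ and $\eta$ only, the defect is at most $\log n-2c+2c\log(1+3\eta)$. Let $\eta\to0$. ∎

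### 6.7 Proof of Corollary 1

*Proof.* In (a), sufficiency follows from Theorem 1(a) by induction on $L$. Necessity follows from the uniform $k_1\times\dots\times k_L$ grid with two samples per cell.

For (b), put $\beta=(L-1)\alpha$. Theorem 2 gives

$$(1+\beta)S_\alpha(A_1,\dots,A_L)\le\beta\log n+\sum_jS_\alpha(A_j),$$

which implies the upper bound.

For the lower bound, let $m=\lfloor n^{\alpha/(1+\beta)}\rfloor$, so that $m^L\le n$. Put one sample in each cell of $\{1,\dots,m\}^L$, and give all other samples the label $0$ in every variable. Then $\operatorname{tr}A_j^\alpha\le1+m^{1+\beta}n^{-\alpha}\le2$. The joint entropy is at least

$$\frac1{1-\alpha}\log(m^Ln^{-\alpha})=\frac\beta{1+\beta}\log n-O_{\alpha,L}(1).\qquad∎$$

## References

Aczél, J., and Daróczy, Z. 1975. *On Measures of Information and Their Characterizations*. Academic Press.

Audenaert, K. M. R. 2007. Subadditivity of $q$-entropies for $q>1$. *Journal of Mathematical Physics* 48.

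Bach, F. 2023. Information theory with kernel methods. *IEEE Transactions on Information Theory* 69(2).

Bennett, J., and Tao, T. 2024. Adjoint Brascamp–Lieb inequalities. *Proceedings of the London Mathematical Society* 129.

Bhatia, R. 1997. *Matrix Analysis*. Springer.

Campbell, L. L. 1965. A coding theorem and Rényi's entropy. *Information and Control* 8.

Dong, Y., Gong, T., Yu, S., Chen, H., and Li, C. 2023. Robust and fast measure of information via low-rank representation. *AAAI*. arXiv:2211.16784.

Linden, N., Mosonyi, M., and Winter, A. 2013. The structure of Rényi entropic inequalities. *Proceedings of the Royal Society A* 469.

Luo, S., and Yang, Z. 2026. A symmetric eigenvalue lower bound for Hadamard products. arXiv:2611.30893.

Sanchez Giraldo, L. G., Rao, M., and Principe, J. C. 2015. Measures of entropy from data using infinitely divisible kernels. *IEEE Transactions on Information Theory* 61(1).

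van Dam, W., and Hayden, P. 2002. Rényi-entropic bounds on quantum communication. arXiv:quant-ph/0204093.

Yu, S., Sanchez Giraldo, L. G., Jenssen, R., and Principe, J. C. 2020. Multivariate extension of matrix-based Rényi's $\alpha$-order entropy functional. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 42(11).
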